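# Identifiability Conditions for Volume Minimization: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the theorem of Fu, Huang, Yang, Ma and Sidiropoulos that two sufficient conditions for identifiability of *volume minimization* (VolMin) are equivalent. One condition is a cone inclusion with a regularity requirement, and the other is a lower bound on pixel purity. The theorem is stated with one form of the regularity requirement and argued with another. As stated, it is false in every dimension $N\geq3$, and we give an explicit counterexample. With the form used in the original argument it is true, and we prove each direction in one paragraph. We also show that the statement as given holds for almost every coefficient matrix with any prescribed zero pattern, and that the identifiability conclusion drawn from it holds without exception.

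## 1 Introduction

VolMin recovers the factors of a matrix by fitting the smallest simplex around its columns. It is widely used in hyperspectral unmixing and topic mining. Two guarantees of exact recovery appeared in 2015. Fu *et al.* [2] asked that the cone of the coefficient vectors contain a certain second order cone and fit inside no rotated orthant. Lin *et al.* [3] asked that the *uniform pixel purity level* exceed a threshold. The main theorem of [1], Theorem 3 there, asserts that these conditions are equivalent.

The argument in [1] has two stages. It first replaces the rotated-orthant requirement by a boundary requirement of Huang *et al.* [4]. It then relates the latter to pixel purity by dualizing a one-parameter family of truncated cones and comparing two auxiliary thresholds.

Later work distinguishes between these variants; see [8, Sec. 4.2.3.1]. Gillis and Luce [5] describe the requirement of [2] as a slight relaxation of that of [4]. The work closest to ours is by Barbarino *et al.* [6], who quote the equivalence between the conditions of [3] and [4]. They explain it through a primal reformulation of the boundary requirement and the observation that the inscribed ball can then be enlarged. Saha *et al.* [7] remark that the boundary requirement typically holds once the cone inclusion does.

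**Contributions.** The theorem of [1] cannot be proved as stated, because one of its two implications is false. We prove the true implication, refute the other for every $N\geq3$, and describe the gap exactly.

Our main contribution is a short proof of the corrected equivalence, with no additional hypotheses. One direction uses a single test vector. The other uses the compactness of a finite union of compact sets. No family of dual cones, auxiliary threshold or primal reformulation is needed. The corrected statement and the picture of an enlarged ball come from [1], [6], and we claim no priority for the observation that the variants differ.

Finally, we prove an almost-everywhere version of the original statement, and show that both usual volume functions are identifiable under the weaker condition.

*Notation:* The vectors $\mathbf 1$ and $e_1,\ldots,e_N$ are the all-one vector and the coordinate vectors of $\mathbb R^N$, where $N\geq2$. The norm $\|\cdot\|$ is Euclidean. We write $\Delta=\{x\geq0\mid\mathbf 1^Tx=1\}$ and $\rho=1/\sqrt{N-1}$. The conic and convex hulls of the columns of $S$ are $\operatorname{cone}(S)$ and $\operatorname{conv}(S)$. A cone $\mathcal X$ has boundary $\operatorname{bd}\mathcal X$ and dual $\mathcal X^*=\{y\mid y^Tx\geq0\ \forall x\in\mathcal X\}$.

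## 2 The VolMin Criterion and Identifiability

In this section, we recall the two guarantees and then state how their hypotheses are related.

### 2.1 Background

Let $X=AS$, where $A\in\mathbb R^{M\times N}$ and the columns of $S\in\mathbb R^{N\times L}$ lie in $\Delta$. The VolMin problem is

$$
\min_{B\in\mathbb R^{M\times N},\,Z\in\mathbb R^{N\times L}}\ \operatorname{vol}(B)\quad\text{s.t.}\quad X=BZ,\quad Z\geq0,\quad\mathbf 1^TZ=\mathbf 1^T. \tag{1}
$$

The two usual objectives are

$$
\operatorname{vol}_1(B)=\det(B^TB),\qquad \operatorname{vol}_2(B)=\det(\bar B^T\bar B),
$$

where $\bar B=[b_1-b_N,\ldots,b_{N-1}-b_N]$.

**Definition 1.** VolMin is *identifiable* if the optimal solutions of (1) are exactly the pairs $(A\Pi,\Pi^TS)$ with $\Pi$ a permutation matrix.

### 2.2 Identifiability Conditions

Put $\mathcal K=\operatorname{cone}(S)$, so that $\operatorname{conv}(S)=\mathcal K\cap\Delta$. Define

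$$
\mathcal C=\{x\mid\mathbf 1^Tx\geq\sqrt{N-1}\,\|x\|\},\qquad \mathcal R(r)=\{x\in\Delta\mid\|x\|\leq r\},
$$

and let $\gamma=\sup\{r\mid\mathcal R(r)\subseteq\operatorname{conv}(S)\}$, which may be $+\infty$. Four conditions are involved:

- **(C)** *Cone inclusion:* $\mathcal C\subseteq\mathcal K$.
- **(O)** *Orthant requirement:* every orthogonal $Q$ with $\mathcal K\subseteq\operatorname{cone}(Q)$ is a permutation matrix.
- **(B)** *Boundary requirement* [4]: $\mathcal K^*\cap\operatorname{bd}\mathcal C^*=\{\lambda e_i\mid\lambda\geq0,\ 1\leq i\leq N\}$.
- **(P)** *Pixel purity:* $\gamma>\rho$. Equivalently, $\mathcal R(r)\subseteq\mathcal K$ for some $r>\rho$.

The two guarantees read as follows. Neither is used in our proofs.

**Theorem 1** (Fu *et al.* [2]). *If $A$ and $S$ have rank $N$, and (C) and (O) hold, then VolMin with $\operatorname{vol}_1$ is identifiable.*

**Theorem 2** (Lin *et al.* [3]). *If $A$ and $S$ have rank $N$, and (P) holds, then VolMin with $\operatorname{vol}_2$ is identifiable.*

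The assertion of [1] is that (C) and (O) together are equivalent to (P). To state what is true, we use the *contact set*

$$
\mathcal T=\{y\in\mathcal K^*\mid\mathbf 1^Ty=\|y\|=1\}.
$$

It always contains $e_1,\ldots,e_N$. Under (C), its elements are the normals of the supporting hyperplanes of $\operatorname{conv}(S)$ that touch the ball $\mathcal R(\rho)$ inscribed in $\Delta$.

**Theorem 3.** *Let $N\geq2$, and let the columns of $S$ lie in $\Delta$.*

*(a) Condition (P) holds if and only if (C) and (B) hold.*

*(b) Assume (C). Then (B) holds if and only if $\mathcal T=\{e_1,\ldots,e_N\}$, and (O) holds if and only if $\{e_1,\ldots,e_N\}$ is the only orthonormal basis contained in $\mathcal T$. In particular, (P) implies (C) and (O).*

*(c) For $N=2$, (C) and (O) imply (P). For every $N\geq3$, some $S$ of rank $N$ satisfies (C) and (O) but not (P).*

The proof is given in Appendix A. In plain words, one extra tangent hyperplane is enough to destroy (P), whereas it takes a whole extra orthonormal basis of normals to destroy (O).

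For $N=3$, the counterexample is

$$
S=\begin{bmatrix}1&0&1/3&0\\0&1&0&1/3\\0&0&2/3&2/3\end{bmatrix}.
$$

Here $\operatorname{conv}(S)$ is the triangle $\Delta$ with one corner cut off along $x_3=2/3$. The cut touches the inscribed circle at $(1/6,1/6,2/3)$, so $\gamma=1/\sqrt2=\rho$. The only extra contact normal is $(2,2,-1)/3$, which is orthogonal to no $e_i$. Hence (O) still holds.

**Remark 1.** The error in [1] lies in the "$\Leftarrow$" part of its Lemma 3, which claims that (O) implies (B) under (C). That argument passes from $\mathbb R^N_+\cap\mathcal D\subseteq\mathbb R^N_+$ to $\mathcal D\subseteq\mathbb R^N_+$ for a certain cone $\mathcal D$, and this inference is invalid.

**Remark 2.** In the arXiv text of [1], the definition of $\mathcal C$ has $1/\sqrt{N-1}$ in place of $\sqrt{N-1}$. This is a misprint, as the appendix there uses our $\mathcal C$. Reading it literally does not rescue the theorem. For $N\geq3$ the misprinted cone contains $\frac2N\mathbf 1-e_N$, which has a negative entry. Then (C) would never hold, although the identity matrix satisfies (P).

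## 3 What Survives of the Original Statement

In this section, we show that the failure in Theorem 3(c) has limited consequences. First, it is exceptional. Since (C) forces $S$ to have zero entries, a meaningful almost-everywhere statement must fix the zero pattern.

**Proposition 1.** *Prescribe a nonempty support for each of the $L$ columns. Let $\Omega$ be the set of matrices whose columns lie in $\Delta$ and have these supports, equipped with the Lebesgue measure of its affine hull. Then almost every $S\in\Omega$ that satisfies (C) also satisfies (P). Hence the equivalence asserted in [1] holds for almost every $S\in\Omega$.*

The proof is in Appendix B. This gives a precise form to the remark in [7].

Second, [1] uses the equivalence to conclude that both volume functions are identifiable under the same hypotheses. That conclusion is correct, even for our counterexamples.

**Proposition 2.** *Suppose that $A$ has rank $N$ and (C) holds. For either $\operatorname{vol}_1$ or $\operatorname{vol}_2$, VolMin is identifiable if and only if (O) holds.*

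The proof, in Appendix C, follows the determinant argument of [2]. Together with Theorem 3(b), it recovers Theorems 1 and 2.

## 4 Conclusion

We gave a short proof that the pixel purity condition is equivalent to the cone inclusion with the boundary requirement. With the orthant requirement instead, the condition is strictly weaker for $N\geq3$. The difference is a null set within each zero pattern, and the weaker condition suffices for both volume functions.

## Appendix

### A Proof of Theorem 3

We use two textbook facts.

**Property 1.** *We have $\mathcal C^*=\{y\mid\mathbf 1^Ty\geq\|y\|\}$, and $\mathcal C$ is the cone generated by $\mathcal R(\rho)$.*

Indeed, $\mathcal C$ is the circular cone with axis $\mathbf 1$ and half-angle $\arccos\sqrt{(N-1)/N}$. Its dual has the complementary half-angle $\arccos\sqrt{1/N}$. Each $e_i$ lies in $\mathcal C^*$, so $\mathcal C\subseteq\mathbb R^N_+$, which gives the second claim.

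**Property 2** (Minkowski–Weyl and Farkas [9, Ch. 1]). *A finitely generated cone can be written as $\{x\mid y_j^Tx\geq0,\ j=1,\ldots,m\}$ with finitely many nonzero normals $y_j$. For any such representation, the dual cone is $\operatorname{cone}\{y_1,\ldots,y_m\}$.*

By Property 1, the nonzero points of $\mathcal K^*\cap\operatorname{bd}\mathcal C^*$ are the positive multiples of the points of $\mathcal T$. Thus (B) says exactly that $\mathcal T=\{e_1,\ldots,e_N\}$.

**Step 1): (P) implies (C) and (B).** Let $\mathcal R(r)\subseteq\mathcal K$ with $r>\rho$. Then $\mathcal R(\rho)\subseteq\mathcal K$, which gives (C). Suppose that $y\in\mathcal T$ is none of the $e_i$. Since $\|y\|=1$, all its entries are less than $1$. Consider

$$
x_t=\frac{\mathbf 1-ty}{N-t},\qquad\text{for which}\qquad\mathbf 1^Tx_t=1,\qquad y^Tx_t=\frac{1-t}{N-t}.
$$

At $t=1$, this vector has positive entries and squared norm $(N-2+1)/(N-1)^2=\rho^2$. So for $t$ slightly larger than $1$, we have $x_t\in\mathcal R(r)\subseteq\mathcal K$ and $y^Tx_t<0$. This contradicts $y\in\mathcal K^*$.

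**Step 2): (C) and (B) imply (P).** Take normals $y_1,\ldots,y_m$ for $\mathcal K$ as in Property 2. They lie in $\mathcal K^*\subseteq\mathcal C^*$ by (C). Therefore (B) gives

$$
\text{each }y_j\text{ is a positive multiple of some }e_i\text{, or is interior to }\mathcal C^*. \tag{2}
$$

A normal of the first kind is nonnegative on $\Delta$. A normal of the second kind is positive on $\mathcal C\setminus\{0\}$, and thus on $\mathcal R(\rho)$. Let $\mathcal F$ be the union of the sets $\{x\in\Delta\mid y_j^Tx\leq0\}$ over the normals of the second kind. Then $\mathcal F$ is compact and misses $\mathcal R(\rho)$, so it misses $\mathcal R(r)$ for some $r>\rho$. Hence $\mathcal R(r)\subseteq\Delta\setminus\mathcal F\subseteq\mathcal K$. This completes the proof of (a).

**Step 3): proof of (b).** The count below is the one behind [4, Lemma 1]. For an orthogonal $Q=[q_1,\ldots,q_N]$, we have $\operatorname{cone}(Q)=\{x\mid Q^Tx\geq0\}$. So $\mathcal K\subseteq\operatorname{cone}(Q)$ if and only if every $q_i$ lies in $\mathcal K^*$. In that case (C) gives $\mathbf 1^Tq_i\geq\|q_i\|=1$, while

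$$
\sum_{i=1}^N(\mathbf 1^Tq_i)^2=\|\mathbf 1\|^2=N.
$$

Hence $\mathbf 1^Tq_i=1$ for all $i$. Thus $\mathcal K\subseteq\operatorname{cone}(Q)$ if and only if all columns of $Q$ lie in $\mathcal T$, which is the stated description of (O). The last sentence of (b) now follows from (a).

**Step 4): proof of (c).** For $N=2$, the equations $\mathbf 1^Ty=\|y\|=1$ force the product of the two entries of $y$ to vanish. So (B) always holds, and (a) applies.

For $N\geq3$, let $S$ have the $2(N-1)$ columns

$$
e_i\quad\text{and}\quad\Big(1-\frac2N\Big)e_i+\frac2Ne_N,\qquad i=1,\ldots,N-1.
$$

This matrix has rank $N$, and $\operatorname{conv}(S)=\{x\in\Delta\mid x_N\leq2/N\}$. Indeed, any such $x$ is a convex combination of the points $(1-x_N)e_i+x_Ne_N$ with $i<N$, and each of these lies between two columns. Therefore

$$
\mathcal K=\{x\geq0\mid q^Tx\geq0\},\qquad q=\frac2N\mathbf 1-e_N,\qquad\mathbf 1^Tq=\|q\|=1.
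$$

The normals $e_1,\ldots,e_N,q$ all lie in $\mathcal C^*$, so (C) holds.

By Property 2, each $y\in\mathcal T$ is a nonnegative combination of these unit vectors. The combination is convex because $\mathbf 1^Ty=1$. Since $\|y\|=1$, strict convexity of the Euclidean ball gives $\mathcal T=\{e_1,\ldots,e_N,q\}$.

The vector $q$ has no zero entry, so it is neither equal nor orthogonal to any $e_i$. By (b), condition (O) holds and (B) fails. By (a), condition (P) fails. $\square$

### B Proof of Proposition 1

Let $E\subseteq\Omega$ be the set where (C) holds and (P) fails. The sets $G_r=\{S\in\Omega\mid\mathcal R(r)\subseteq\operatorname{conv}(S)\}$ are closed in $\Omega$, so $E=G_\rho\setminus\bigcup_{k\geq1}G_{\rho+1/k}$ is Borel.

For $d\in(0,\infty)^N$, put $D=\operatorname{Diag}(d)$. Let $\Phi_d(S)$ be $D^{-1}S$ with its columns rescaled to sum to one. The map $\Phi_d$ is a diffeomorphism of $\Omega$, and its inverse is obtained by replacing $D$ with $D^{-1}$.

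Fix $S$, and take normals $y_1,\ldots,y_m$ for $\operatorname{cone}(S)$. Then $Dy_1,\ldots,Dy_m$ are normals for $\operatorname{cone}(\Phi_d(S))$. Suppose that $\Phi_d(S)\in E$. These normals then lie in $\mathcal C^*$, and they violate (2), since Step 2 derived (P) from (2) alone. So some $y=y_j$ has at least two nonzero entries and satisfies $Dy\in\operatorname{bd}\mathcal C^*$. Writing $y(i)$ for its entries, we get

$$
0=(\mathbf 1^TDy)^2-\|Dy\|^2=2\sum_{i<k}y(i)\,y(k)\,d_id_k.
$$

The right side is a nonzero polynomial in $d$, and there are finitely many choices of $j$. Hence $\{d\mid\Phi_d(S)\in E\}$ is null for every $S$.

By Fubini's theorem, $\Phi_d^{-1}(E)$ is null for almost every $d$. Diffeomorphisms preserve null sets, so $E$ is null. The last assertion follows from Theorem 3(b). $\square$

### C Proof of Proposition 2

Since $\mathcal C$ has interior points, (C) gives $\operatorname{rank}(S)=N$, and so $\operatorname{rank}(X)=N$. For any feasible $(B,Z)$, the matrix $B$ then has rank $N$ and the same range as $A$. Thus $A=BW^T$ and $Z=W^TS$ for an invertible $W=[w_1,\ldots,w_N]$. As $S$ has full row rank, the remaining constraints of (1) are equivalent to

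$$
w_i\in\mathcal K^*\ \text{ for all }i,\qquad W\mathbf 1=\mathbf 1. \tag{3}
$$

By $W\mathbf 1=\mathbf 1$, the columns of $A$ and of $B$ have the same affine hull. Let $h>0$ be its distance from the origin. The base-times-height formula for Gram determinants gives

$$
h^2\operatorname{vol}_2(B)=\operatorname{vol}_1(B)=\frac{\det(A^TA)}{(\det W)^2}.
$$

So both versions of (1) amount to maximizing $|\det W|$ subject to (3).

Hadamard's inequality, the inclusion $\mathcal K^*\subseteq\mathcal C^*$ and the arithmetic–geometric mean inequality yield

$$
|\det W|\leq\prod_i\|w_i\|\leq\prod_i\mathbf 1^Tw_i\leq\Big(\frac{\mathbf 1^TW\mathbf 1}{N}\Big)^N=1.
$$

The identity matrix attains this bound. Equality forces the $w_i$ to be orthogonal with $\|w_i\|=\mathbf 1^Tw_i=1$. Conversely, an orthogonal $W$ with columns in $\mathcal T$ has $W^T\mathbf 1=\mathbf 1$, hence $W\mathbf 1=\mathbf 1$, so it is feasible and optimal.

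The optimal solutions are therefore the pairs $(AW,W^TS)$, where $W$ is orthogonal with columns in $\mathcal T$. Since $A$ has full column rank, Theorem 3(b) finishes the proof. $\square$
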